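\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newcommand{\anc}{{\rm A}}
\newcommand{\des}{{\rm D}}
\newcommand{\sou}{{\rm sources}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\rb}{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Certifying Hierarchical Multiple Kernel Learning \\ by Pruning One Source at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical multiple kernel learning selects among exponentially many kernels indexed by a directed acyclic graph. It relies on a necessary condition and a sufficient condition, due to Bach, for the solution of a small subproblem to be globally optimal. In this paper, we give a short proof of both conditions, for all graphs, weights, feature spaces and convex losses. By the triangle inequality, deleting the descendants of a vertex that passes Bach's test saves at least as much penalty as it loses correlation with the dual vector. Deletions can be performed in succession, so the overlaps between them need no analysis. The same argument gives a sharper test in which each excluded kernel is counted only once.
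\end{abstract}

\section{Introduction}

Multiple kernel learning selects a few kernels from a given list by means of a block $\ell^1$-norm~\cite{skm}. When the list is too long to be enumerated, Bach~\cite{hkl} proposed to arrange it in a directed acyclic graph (DAG), to penalize by a hierarchical norm~\cite{cap}, and to solve the problem on a growing set $J$ of vertices. The main technical result of~\cite{hkl}, its Propositions~2 and~3, says when this search must continue and when it may stop. Both tests are indexed by the \emph{sources} of the complement of $J$ only.

The difficulty is that an excluded vertex belongs to many groups of the norm, and may descend from many sources. The proof in~\cite{hkl} rewrites the norm with kernel weights, dualizes the problem in these weights, and constructs multipliers that share every excluded vertex among all of its excluded ancestors. To our knowledge, the later versions and extensions of the result~\cite{long,jenatton,ghkl} retain this simultaneous sharing. Related bounds on the dual norm and dual certificates for overlapping groups may be found in~\cite{qi,bai}.

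In this paper, we show that \emph{it is enough to look at one source}. We take an arbitrary predictor and set to zero its coefficients below one source; a one-line inequality shows that a linearized objective does not increase. Since the predictor was arbitrary, the step can be repeated for the other sources. We end with a predictor supported on $J$, where optimality is already known.

Several ingredients have precedents. The triangle inequality that we use appears in~\cite[Appendix~B]{hkl}, in the study of consistency; there it is proved by expanding a square, and is applied to the whole excluded set at once. Testing a group by using only the groups that it contains is the idea behind the screening rules of Lee and Xing~\cite{lee}. For the necessary condition we use the usual first-order perturbation (see, e.g., \cite{jenatton} and~\cite[Appendix~A.6]{hkl}). Our contribution is the proof of the sufficient condition by successive pruning, and the refinement that follows from it.

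We set up the problem in Section~\ref{sec:hkl} and state the conditions in Section~\ref{sec:opt}. They are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:dual} verifies strong duality and checks that our duality gap is the one of~\cite{hkl}. No result of~\cite{hkl} is assumed, and we do not treat its statistical consistency results.

\section{Hierarchical multiple kernel learning}
\label{sec:hkl}

We are given observations $(x_i,y_i)$, $i=1,\dots,n$, and a loss $\ell$ such that each function $\varphi_i=\ell(y_i,\cdot):\rb\to\rb$ is convex. Differentiability is not required.

\subsection{Kernels indexed by a graph}

Let $V$ be a finite DAG. We write $\anc(v)$ and $\des(v)$ for the sets of ancestors and descendants of $v$, both of which contain $v$. The \emph{sources} of $W\subset V$ are its vertices with no parent in $W$, and its \emph{extreme points} are its vertices with no other descendant in $W$.

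Each vertex $v$ carries a real Hilbert space $\F_v$ of any dimension, a feature map $\Phi_v$, and the kernel matrix $K_v=(\langle\Phi_v(x_i),\Phi_v(x_j)\rangle)_{i,j}$. Let $\F=\prod_{v\in V}\F_v$ and $\Phi=(\Phi_v)_{v\in V}$. For $\gamma\in\F$ and $W\subset V$, the vector $\gamma_W\in\F$ agrees with $\gamma$ on $W$ and is zero elsewhere. These vectors form the subspace $\F_W$.

\subsection{Primal and dual problems}

Given weights $d_v>0$ and $\lambda>0$, the objective is
$$
P(\gamma)=\frac1n\sum_{i=1}^n\varphi_i(\langle\gamma,\Phi(x_i)\rangle)+\frac\lambda2\,\Omega(\gamma)^2,
\qquad
\Omega(\gamma)=\sum_{v\in V}d_v\|\gamma_{\des(v)}\| .
$$
Let $\psi_i(b)=\sup_{a\in\rb}\{ab-\varphi_i(a)\}$ be the Fenchel conjugate of $\varphi_i$. To $\alpha\in\rb^n$ we associate
$$
\Psi(\alpha)=\frac1n\sum_{i=1}^n\psi_i(-n\lambda\alpha_i),
\qquad
g=\sum_{i=1}^n\alpha_i\Phi(x_i),
$$
so that $\|g_w\|^2=\alpha^\top K_w\alpha$. Averaging the inequalities $\varphi_i(a)\geqslant -n\lambda\alpha_i a-\psi_i(-n\lambda\alpha_i)$, taken at $a=\langle\gamma,\Phi(x_i)\rangle$, gives
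\begin{equation}
\label{eq:weak}
P(\gamma)\geqslant\Lag(\gamma,\alpha):=-\Psi(\alpha)+\lambda\Big(\tfrac12\Omega(\gamma)^2-\langle g,\gamma\rangle\Big).
\end{equation}
The dual objective of the problem restricted to $W$ is $G_W(\alpha)=\inf_{\gamma\in\F_W}\Lag(\gamma,\alpha)$. We say that $(\beta,\alpha)$ is \emph{optimal on $W$} if $\beta$ minimizes $P$ on $\F_W$ and $\alpha$ maximizes $G_W$. By strong duality (Appendix~\ref{app:strong}), this means that $\beta\in\F_W$ and $P(\beta)=G_W(\alpha)$.

\section{Optimality of the reduced problem}
\label{sec:opt}

\subsection{Necessary condition and sufficient condition}

Let $J\subset V$ be obtained by removing some vertices together with all their descendants. Let $(\beta,\alpha)$ be optimal on $J$, and let $\delta=\Omega(\beta)$. The \emph{total duality gap} of this reduced solution is $P(\beta)-G_V(\alpha)$; by Eq.~(\ref{eq:weak}), it is an upper bound on $P(\beta)-\inf_\F P$. For $w\in\des(t)$, we write
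$$
c_{tw}=\sum_{v\in\anc(w)\cap\des(t)}d_v>0 .
$$
The following are Propositions~2 and~3 of~\cite{hkl} (see proofs in Appendix~\ref{app:proofs}). A maximum over the empty set is zero.

\begin{proposition}[$N_J$]
\label{prop:N}
Assume that $\beta_w\neq0$ at every extreme point $w$ of $J$. If $(\beta,\alpha)$ is optimal on $V$, then
$$
\max_{t\in\sou(J^c)}\ \alpha^\top K_t\alpha/d_t^2\leqslant\delta^2 .
$$
\end{proposition}

\begin{proposition}[$S_{J,\varepsilon}$]
\label{prop:S}
Let $\varepsilon\geqslant0$. The total duality gap is at most $\varepsilon/2$ whenever
$$
\max_{t\in\sou(J^c)}\ \sum_{w\in\des(t)}\alpha^\top K_w\alpha/c_{tw}^2\leqslant\delta^2+\varepsilon/\lambda .
$$
\end{proposition}

The bound stated in~\cite{hkl} is $\varepsilon$, although the argument there also gives $\varepsilon/2$. In Proposition~\ref{prop:N}, global optimality of $\beta$ alone is enough when the reduced dual solution is unique, in particular for differentiable losses. In general, it gives $(N_J)$ for some reduced dual solution, but not for all of them (Appendix~\ref{app:nonunique}).

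\subsection{Pruning}

The main step towards Proposition~\ref{prop:S} is to show that, with $\rho=(\delta^2+\varepsilon/\lambda)^{1/2}$, the function
$$
h(\gamma)=\rho\,\Omega(\gamma)-\langle g,\gamma\rangle
$$
is nonnegative on $\F$. It is nonnegative on $\F_J$ because the reduced problem has been solved. The test at a source $t$ ensures that $h$ does not increase when the blocks in $\des(t)$ are set to zero. Doing this for each source gives $h(\gamma)\geqslant h(\gamma_J)\geqslant0$.

This argument uses no kernel weights, no minimax exchange and no dual formula for $\Omega$. It also removes the steps that would remain in the proof of~\cite{hkl} if its multipliers were guessed instead of derived. These steps are the simultaneous sharing with normalizations $\sum_{v\in\anc(w)\cap J^c}d_v$, the reduction from all excluded vertices to the sources, and the comparison of these normalizations with $c_{tw}$. For a single source, our inequality is the primal counterpart of that choice of multipliers, and $c_{tw}$ arises as a coefficient in a sum of vectors. The intermediate bound with the larger normalizations is neither needed nor obtained.

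Since the tests are unchanged, so are the search algorithm of~\cite{hkl} and its cost. In particular, on a directed grid with product kernels and product weights, $c_{tw}$ is a product over the coordinates. The matrix $\sum_{w\in\des(t)}K_w/c_{tw}^2$ is then an entrywise product of one-dimensional sums, and $\des(t)$ is never enumerated.

\subsection{A test with disjoint sums}

A block that has been deleted need not be paid for a second time. This leads to a sharper statement, with the same proof.

\begin{proposition}
\label{prop:disjoint}
List the sources of $J^c$ in any order $t_1,\dots,t_m$, and let $C_j=\des(t_j)\setminus\bigcup_{k<j}\des(t_k)$. Let $\varepsilon\geqslant0$. The total duality gap is at most $\varepsilon/2$ whenever
$$
\max_{1\leqslant j\leqslant m}\ \sum_{w\in C_j}\alpha^\top K_w\alpha/c_{t_jw}^2\leqslant\delta^2+\varepsilon/\lambda .
$$
\end{proposition}

The left-hand side never exceeds that of $(S_{J,\varepsilon})$, and it can be $m$ times smaller. For example, take unit weights, and let $J^c$ consist of $t_1,\dots,t_m$ and, for each $j<m$, a vertex $w_j$ with parents $t_j$ and $t_m$. If $\|g_{t_m}\|=1$, and $g_{t_j}=0$, $\|g_{w_j}\|=2$ for $j<m$, then the two maxima are $1$ and $m$. On the other hand, the sums over $C_j$ need not factorize on a grid; any convenient set between $C_j$ and $\des(t_j)$ may be used instead.

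\section{Conclusion}

We have derived the stopping rule of hierarchical multiple kernel learning from one inequality about one vertex. The proof uses two properties of the norm: the groups indexed by descendants of a vertex lie inside the group of that vertex, and setting blocks to zero increases no group norm. The second property is what allows the sources to be treated one after the other, however much their descendants overlap.

\appendix

\section{Proofs of the optimality conditions}
\label{app:proofs}

\subsection{Preliminary lemmas}

The first lemma is the usual optimality condition for a squared norm, and does not involve the graph.

\begin{lemma}
\label{lem:opt}
If $(\beta,\alpha)$ is optimal on $W$ and $\delta=\Omega(\beta)$, then
$$
\langle g,\beta\rangle=\delta^2,\qquad
P(\beta)=-\Psi(\alpha)-\tfrac\lambda2\delta^2,\qquad
\langle g,\gamma\rangle\leqslant\delta\,\Omega(\gamma)\ \ \text{for all }\gamma\in\F_W .
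$$
\end{lemma}

\begin{proof}
The inequalities $G_W(\alpha)\leqslant\Lag(\beta,\alpha)\leqslant P(\beta)$ are equalities, so $\beta$ minimizes $\Lag(\cdot,\alpha)$ on $\F_W$. The derivative of $r\mapsto\Lag(r\beta,\alpha)$ thus vanishes at $r=1$, which gives the first identity and then the second. For $\gamma\in\F_W$, the inequality $\Lag(r\gamma,\alpha)\geqslant\Lag(\beta,\alpha)$ now reads $r^2\Omega(\gamma)^2-2r\langle g,\gamma\rangle+\delta^2\geqslant0$. It holds for all $r\in\rb$, so the discriminant is nonpositive.
\end{proof}

\begin{lemma}[Pruning]
\label{lem:prune}
Let $t\in V$ and $\rho\geqslant0$ satisfy $\sum_{w\in\des(t)}\|g_w\|^2/c_{tw}^2\leqslant\rho^2$, and let $h=\rho\,\Omega-\langle g,\cdot\rangle$. For every $\gamma\in\F$, the vector $\gamma'=\gamma-\gamma_{\des(t)}$ satisfies $h(\gamma')\leqslant h(\gamma)$.
\end{lemma}

\begin{proof}
The vector $z=\sum_{v\in\des(t)}d_v\gamma_{\des(v)}$ has blocks $z_w=c_{tw}\gamma_w$ for $w\in\des(t)$. By the Cauchy-Schwarz and triangle inequalities,
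\begin{equation}
\label{eq:prune}
\begin{split}
\langle g,\gamma-\gamma'\rangle
=\sum_{w\in\des(t)}\Big\langle\frac{g_w}{c_{tw}},z_w\Big\rangle
&\leqslant\rho\|z\|
\leqslant\rho\sum_{v\in\des(t)}d_v\|\gamma_{\des(v)}\| \\
&\leqslant\rho\big(\Omega(\gamma)-\Omega(\gamma')\big).
\end{split}
\end{equation}
The last step holds because, in passing from $\gamma$ to $\gamma'$, the terms of $\Omega$ indexed by $v\in\des(t)$ become zero and no other term increases.
\end{proof}

\subsection{Necessary condition}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
Let $t\in\sou(J^c)$ and $\gamma=\beta+r\,g_{\{t\}}$, with $r>0$. Only the terms of $\Omega$ indexed by ancestors of $t$ depend on $r$. Since $\beta_{\des(t)}=0$, the term of $t$ is $r d_t\|g_t\|$. Any other ancestor $v$ of $t$ lies in $J$, so it is an ancestor of an extreme point of $J$, and $\beta_{\des(v)}\neq0$. Its term is therefore
$$
d_v\big(\|\beta_{\des(v)}\|^2+r^2\|g_t\|^2\big)^{1/2}=d_v\|\beta_{\des(v)}\|+O(r^2).
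$$
Lemma~\ref{lem:opt} with $W=V$ gives
$$
\delta^2+r\|g_t\|^2=\langle g,\gamma\rangle\leqslant\delta\,\Omega(\gamma)=\delta^2+r\delta d_t\|g_t\|+O(r^2).
$$
Subtracting $\delta^2$, dividing by $r$ and letting $r\to0$, we get $\|g_t\|\leqslant\delta d_t$.
\end{proof}

\subsection{Sufficient conditions}

\begin{proof}[Proof of Proposition~\ref{prop:S}]
Let $\rho=(\delta^2+\varepsilon/\lambda)^{1/2}$ and $\gamma\in\F$. The sets $\des(t)$, $t\in\sou(J^c)$, have union $J^c$, so pruning at each source in turn transforms $\gamma$ into $\gamma_J$. Lemma~\ref{lem:prune} gives $h(\gamma)\geqslant h(\gamma_J)$, and Lemma~\ref{lem:opt} with $W=J$ gives $h(\gamma_J)\geqslant0$, as $\rho\geqslant\delta$. Hence
$$
\Lag(\gamma,\alpha)
\geqslant-\Psi(\alpha)+\lambda\Big(\tfrac12\Omega(\gamma)^2-\rho\,\Omega(\gamma)\Big)
\geqslant-\Psi(\alpha)-\tfrac\lambda2\rho^2
=P(\beta)-\tfrac\varepsilon2 .
$$
The infimum over $\gamma$ gives $G_V(\alpha)\geqslant P(\beta)-\varepsilon/2$.
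\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disjoint}]
Prune in the order $t_1,\dots,t_m$. When $t_j$ is reached, the current vector vanishes on $\des(t_j)\setminus C_j$, and so does $z$. The first sum in Eq.~(\ref{eq:prune}) then runs over $C_j$ only, and the Cauchy-Schwarz step only requires $\sum_{w\in C_j}\|g_w\|^2/c_{t_jw}^2\leqslant\rho^2$. The rest of the proof is unchanged.
\end{proof}

\section{Dual variables and duality gaps}
\label{app:dual}

This appendix contains the routine verifications that relate our definitions to those of~\cite{hkl}.

\subsection{Strong duality}
\label{app:strong}

We use the sum and chain rules for subdifferentials~\cite[Chapter~I, Propositions~5.6 and~5.7]{ekeland}: for real-valued continuous convex functions on Hilbert spaces and a bounded linear map $T$, one has $\partial(f_1+f_2)=\partial f_1+\partial f_2$ and $\partial(f\circ T)(x)=T^\ast\partial f(Tx)$.

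Let $\beta$ minimize $P$ on $\F_W$, and let $u_i=\langle\beta,\Phi(x_i)\rangle$. By these rules, there is $\alpha\in\rb^n$ such that $-n\lambda\alpha_i\in\partial\varphi_i(u_i)$ for all $i$, and such that $\lambda g_W$ is a subgradient at $\beta$ of $\frac\lambda2\Omega^2$ restricted to $\F_W$. The first property is equivalent to equality in Eq.~(\ref{eq:weak}) at $\beta$. The second says that $\beta$ minimizes $\Lag(\cdot,\alpha)$ on $\F_W$. Thus $G_W(\alpha)=P(\beta)$. Since $G_W\leqslant P(\beta)$ everywhere, this equality characterizes the maximizers of $G_W$.

\subsection{The gap in terms of kernel weights}

Let $W$ be $J$ or $V$, and let $H_W$ be the set of $\eta\in\rb_+^V$ supported on $W$ with $\sum_v d_v^2\eta_v\leqslant1$. Set $\zeta_w(\eta)=(\sum_{v\in\anc(w)}\eta_v^{-1})^{-1}$, which is zero if one of these $\eta_v$ is zero, and
$$
F(\eta,\alpha)=-\Psi(\alpha)-\frac\lambda2\sum_{w\in V}\zeta_w(\eta)\,\alpha^\top K_w\alpha .
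$$
In~\cite{hkl}, the dual objective is $\inf_{\eta\in H_W}F(\eta,\alpha)$, and the total gap is
$$
\sup_{\alpha'\in\rb^n}F(\eta,\alpha')-\inf_{\eta'\in H_V}F(\eta',\alpha),
$$
where $\eta\in H_J$ is the vector of optimal weights for $\beta$. We show that these quantities are $G_W(\alpha)$ and $P(\beta)-G_V(\alpha)$.

With the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$, let
$$
R_\eta(\gamma)=\sum_{v\in V}\frac{\|\gamma_{\des(v)}\|^2}{\eta_v}=\sum_{w\in V}\frac{\|\gamma_w\|^2}{\zeta_w(\eta)} .
$$
For $\eta\in H_W$, we have $R_\eta(\gamma)=+\infty$ if $\gamma\notin\F_W$. If $\gamma\in\F_W$, the Cauchy-Schwarz inequality gives $R_\eta(\gamma)\geqslant\Omega(\gamma)^2$, with equality for $\eta_v=\|\gamma_{\des(v)}\|/(d_v\Omega(\gamma))$, or for any $\eta$ if $\gamma=0$. Completing the square in each block gives
$$
F(\eta,\alpha)=\min_{\gamma\in\F}\Big\{-\Psi(\alpha)+\lambda\Big(\tfrac12R_\eta(\gamma)-\langle g,\gamma\rangle\Big)\Big\}.
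$$
Exchanging two infima, we get $\inf_{\eta\in H_W}F(\eta,\alpha)=G_W(\alpha)$. Moreover, the optimal weights for $\beta$ satisfy $R_\eta(\beta)=\Omega(\beta)^2$. Hence, for all $\alpha'$,
$$
F(\eta,\alpha')\leqslant\Lag(\beta,\alpha')\leqslant P(\beta)=G_J(\alpha)\leqslant F(\eta,\alpha),
$$
so that $\sup_{\alpha'}F(\eta,\alpha')=P(\beta)$, as required.

\subsection{Non-unique dual solutions}
\label{app:nonunique}

In Proposition~\ref{prop:N}, suppose that $\beta$ minimizes $P$ on $\F$, with no assumption of global optimality on $\alpha$. Appendix~\ref{app:strong} gives $\bar\alpha$ with $P(\beta)=G_V(\bar\alpha)\leqslant G_J(\bar\alpha)\leqslant P(\beta)$. Thus $(\beta,\bar\alpha)$ is optimal on both $J$ and $V$, and it satisfies $(N_J)$. If the reduced dual solution is unique, then $\alpha=\bar\alpha$. This is the case for differentiable losses, since equality in Eq.~(\ref{eq:weak}) forces $-n\lambda\alpha_i=\varphi_i'(u_i)$.

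Without uniqueness, other reduced dual solutions may violate $(N_J)$. Take the graph $1\to2$ with unit weights, $J=\{1\}$, $n=2$, $\lambda=1/2$, the hinge loss $\varphi_i(a)=\max\{0,1-a\}$, and the features $\Phi(x_1)=(1,2)$, $\Phi(x_2)=(1,-2)$. The reduced solution is $\beta=(1,0)$, with $\delta=1$ and $P(\beta)=1/4$. On $[0,1]^2$ we have
$$
G_J(\alpha)=(\alpha_1+\alpha_2)/2-(\alpha_1+\alpha_2)^2/4,
$$
so every $\alpha\in[0,1]^2$ with $\alpha_1+\alpha_2=1$ is a reduced dual solution. The choice $\alpha=(1/2,1/2)$ gives $g_2=0$, so $\beta$ is globally optimal by Proposition~\ref{prop:S} with $\varepsilon=0$. The choice $\alpha=(1,0)$ gives $\alpha^\top K_2\alpha=4>\delta^2d_2^2$. For general losses, the optimality assumed in $(N_J)$ must therefore be that of the pair, as in Proposition~\ref{prop:N}.

\end{document}
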